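# Who wins the vote? Generic deadlocks among increasingly stubborn voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the concatenated Friedkin–Johnsen model in which each issue ends with a median vote and agents become more stubborn according to their distance from the result. A winner's stubbornness does not change, so one might expect the vote to drift until the winner is in balance with its neighbors. We speak of a *deadlock* when opinions converge and no agent at the limiting vote is in balance. For every network, and almost every initial condition that leads to a deadlock, we show that the outcome is determined by the parity of the number $n$ of agents. If $n$ is even, no opinion approaches the vote, and all opinions converge exponentially fast. If $n$ is odd, exactly two opinions approach the vote. These two agents take turns as median voter forever, with $\log^* s+O(1)$ changes in the first $s$ issues. Such *duels* arise from an open set of initial conditions on every strongly connected network with odd $n\ge7$. On the uniformly weighted complete graph opinions always converge, and the classification applies whenever the limiting vote differs from the limiting mean. There, for odd $n$ and independent uniform initial opinions, with probability $1-O(n^{-1/2})$ every sufficiently high initial stubbornness leads to a duel.

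## I. Introduction

In the Friedkin–Johnsen (FJ) model [1], agents weigh the opinions of their neighbors against their own initial position. The concatenated FJ model repeats this over a sequence of issues, starting each discussion where the previous one ended. Conditions for consensus are known for constant stubbornness [2] and for stubbornness that varies with the issue [3].

Ohlin, Bencherki and Tegling [4] let stubbornness respond to a vote. Each issue is decided by the median opinion, and agents harden according to how far they are from it. They give sufficient conditions for consensus in several cases with uniform weights, and their simulations show that disagreement can persist. More recently, Wang, Swartling Sennhed, Ohlin and Tegling [5] studied a threshold rule, under which each agent switches between full stubbornness and a fixed partial level. For that rule they prove convergence on strongly connected networks and describe the limit: the agents that keep compromising end up at the weighted average of their neighbors.

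In this paper we ask who wins the votes in the long run under the rule of [4]. That rule never hardens the median voter. An agent that keeps winning therefore keeps moving until it is in balance with its neighbors, which on the complete graph means that the vote reaches the mean. We show that the vote can stop short of this point, and we determine what happens in almost every case where it does. To our knowledge this question has not been studied before.

The obstruction involves two agents. The median voter moves past the next agent, thereby loses the vote, and hardens. The new winner, already much more stubborn, slowly overtakes it and loses the vote in turn. This repeats forever within a tiny interval. Our main result, Theorem III.2, says that for odd $n$ almost every deadlock has this form, whatever the network. In particular, deadlocks in which three or more agents share the vote have measure zero. For even $n$, almost every deadlock has no winner at all. The theorem does not assert convergence on general networks, and it does not cover limits, such as consensus, in which an agent at the vote is in balance.

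We exclude larger groups by a volume argument. The idea is borrowed from proofs that collisions in the $n$-body problem are improbable [6], [7]. Here the hardened agents drift over a region of growing volume, and the main work is to show that this drift is almost determined by the other coordinates. The duels last for times given by towers of exponentials. Such time scales were found earlier, through a different mechanism, in Chazelle's analysis of flocking [8].

### A. Notation

We write $\|\cdot\|$ for the maximum norm, $\bar y$ for the mean of a vector $y$, and $y_{(1)}\le\dots\le y_{(n)}$ for its ordered entries. The median $\mu(y)$ is the middle entry for odd $n$ and the average of the two middle entries for even $n$. It satisfies $|\mu(y)-\mu(y')|\le\|y-y'\|$. A vector is *$\Delta$-separated* if its entries differ pairwise by at least $\Delta$. The number of times the logarithm must be applied to $x$ to obtain a value at most $1$ is $\log^*x$. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$. "Almost every" refers to Lebesgue measure.

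## II. Problem setup

### A. Opinions and votes over issue sequences

There are $n\ge2$ agents with influence matrix $W=(w_{ij})$. On issue $s$ they have stubbornness $\Theta(s)=\operatorname{diag}(\theta_i(s))$ and discuss according to
$$y(s,t+1)=(I-\Theta(s))Wy(s,t)+\Theta(s)y(s,0),\qquad y(s+1,0)=y(s,\infty).$$
Write $y(s)=y(s,0)$ and $\delta_i(s)=|y_i(s)-\mu(y(s))|$. The model of [4] is
$$y(s+1)=V(s)y(s),\qquad V(s)=\big(I-(I-\Theta(s))W\big)^{-1}\Theta(s),\tag{1}$$
$$\theta_i(s+1)=\theta_i(s)+c\,(1-\theta_i(s))\,\delta_i(s+1).\tag{2}$$
The following assumption is in force throughout.

**Assumption 1.** The matrix $W$ is fixed and row-stochastic, $0<c\le1$, and $(y(0),\theta(0))\in(0,1)^{2n}$.

The matrices $V(s)$ are stochastic. Hence $\max_iy_i(s)$ is nonincreasing, $\min_iy_i(s)$ is nondecreasing, and their difference $d(s)$ is at most $d(0)<1$.

Define the *susceptibility* $u_i=1-\theta_i$, and put $p_i=-\log u_i$. Then (1) and (2) read
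$$y_i(s+1)-y_i(s)=u_i(s)F_i(s),\qquad F_i(s):=(Wy(s+1))_i-y_i(s),\tag{3}$$
$$u_i(s+1)=u_i(s)\big(1-c\delta_i(s+1)\big),\qquad p_i(s+1)=p_i(s)+\phi(\delta_i(s+1)),\tag{4}$$
where $\phi(x)=-\log(1-cx)$. Note that $|F_i|\le1$, and that $c\le\phi'\le1/(1-d(0))$ on $[0,d(0)]$.

The *pull* on agent $i$ is $f_i(y)=(Wy)_i-y_i$. The agent is *in balance* if its pull is zero. By (3),
$$|F_i(s)-f_i(y(s))|\le\max_ju_j(s).\tag{5}$$

### B. Deadlocks

Agent $i$ is a *winner* at issue $s$ if $\delta_i(s)=0$. When $y(s)$ converges, we denote its limit by $y^*$ and put
$$\mu^*=\mu(y^*),\qquad \mathcal S=\{i:y_i^*=\mu^*\}.$$
If one agent $b$ wins all votes from some issue on, then $u_b$ is eventually constant, and (3) gives $f_b(y^*)=0$. We study the opposite situation.

**Definition 1.** A trajectory is a *deadlock* if $y(s)$ converges and $f_i(y^*)\ne0$ for every $i\in\mathcal S$.

**Definition 2.** A deadlock is a *standstill* if $\mathcal S$ is empty. It is a *duel* if $\mathcal S=\{a,b\}$ and there are *handover issues* $s_0<s_1<\cdots$ with the following property. For $s_k\le s<s_{k+1}$ the only winner is $a$ when $k$ is even and $b$ when $k$ is odd, apart from a possible tie between the two at $s=s_{k+1}-1$.

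In a standstill every $\delta_i$ is eventually bounded away from zero. By (3) and (4), opinions and stubbornness then converge exponentially fast.

**Lemma II.1.**

(a) If $\delta_i(s)\ge\rho>0$ for $s'<s\le s''$, then agent $i$ travels a total distance of at most $u_i(s')/(c\rho)$ between issues $s'$ and $s''+1$.

(b) In a deadlock, $\sum_su_i(s)<\infty$ and $u_i(s)=O(1/s)$ for all $i$. Each $i\in\mathcal S$ is eventually strictly monotone, moving in the direction of $f_i(y^*)$.

(c) In a deadlock with $\mathcal S\neq\emptyset$, there is no $\alpha>0$ such that $\min_ip_i(s)\ge s^\alpha$ for all large $s$.

*Proof.* For (a), sum the bound $u_i(s)\le u_i(s')(1-c\rho)^{s-s'}$ and use (3).

In (b), summability for $i\notin\mathcal S$ follows from the same bound. For $i\in\mathcal S$ we have $F_i(s)\to f_i(y^*)\ne0$, so (3) gives monotonicity and summability. A nonincreasing summable sequence is $O(1/s)$.

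If (c) failed, (3) would give $\sum_s\|y(s)-y^*\|<\infty$. For $i\in\mathcal S$ we have $\delta_i(s)\le2\|y(s)-y^*\|$, so $p_i$ would be bounded by (4). This is a contradiction. ∎

## III. Deadlocks on general networks

We first give a condition that starts a duel and show that it can be met on strongly connected networks. We then prove that, for odd $n$, almost every deadlock eventually meets it.

### A. The two-agent duel

**Proposition III.1.** Let $n$ be odd and $0<\kappa\le1$. There is $\Delta_0=\Delta_0(\kappa,c)>0$ such that the following holds for $0<\Delta\le\Delta_0$. Suppose that $y(0)$ is $\Delta$-separated and $u_i(0)\le\Delta^3$ for all $i$. Let $b$ be the winner and $a$ the agent immediately above it. Let $\hat y$ be $y(0)$ with its entry $b$ replaced by $y_a(0)$, and suppose that
$$f_a(\hat y)\ge2\kappa,\qquad f_b(\hat y)\ge2\kappa.$$
Then the trajectory is a duel between $a$ and $b$, with $\|y^*-\hat y\|\le\Delta/8$, and
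$$\log^*s_k=k+O(1),\qquad s_{k+1}/s_k\to\infty.\tag{6}$$

*Proof.* In Steps 1–3, implied constants depend only on $\kappa$ and $c$, and $\Delta$ is small in terms of these. Consider the condition
$$|y_l(s)-y_l(0)|\le\Delta/8\quad(l\ne b),\qquad y_b(0)\le y_b(s)\le y_a(0)+\Delta/8.\tag{7}$$
While (7) holds, the vote is $\min(y_a,y_b)$, and $\delta_l\ge3\Delta/4$ for $l\ne a,b$. By Lemma II.1(a), each such $l$ travels $O(\Delta^2)$.

Condition (7) also gives $f_b(y(s))\ge f_b(\hat y)-\Delta/4$, so $F_b\ge\kappa$ by (5). Once $y_b\ge y_a(0)-\Delta/8$, we have $\|y(s)-\hat y\|\le\Delta/8$, and so $F_a\ge\kappa$ as well.

We will show that, as long as (7) has held, $|y_a-y_a(0)|=O(\Delta^{3/2})$ and $y_b\le y_a(0)+O(\Delta^{3/2})$. One issue changes an opinion by at most $\Delta^3$, and $y_b$ is increasing. Thus (7) holds at the next issue too, and by induction it holds forever.

*Step 1: the approach.* Let $s_0$ be the first issue with $y_b>y_a$. Before $s_0$, agent $b$ is a winner and keeps the susceptibility $z=u_b(0)\le\Delta^3$. It advances by at least $\kappa z$ per issue, so $s_0\le1/(\kappa z)$.

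During the first $m=\lfloor\Delta/(4z)\rfloor$ issues we have $\delta_a\ge\Delta/2$. In this time $a$ travels $O(\Delta^2)$, and
$$u_a(m)\le e^{-c\Delta^2/(16z)}\le e^{-cz^{-1/3}/16}\le z^2 .$$
Between $m$ and $s_0$, it therefore travels at most $z/\kappa$.

From now on, call the higher of the two agents the *leader* and the lower one the *trailer*. Let $s_1<s_2<\cdots$ be the subsequent issues at which the trailer gets strictly ahead. Let $U_k$ and $v_k$ be the susceptibilities of the new leader and the new trailer at $s_k$, and put $R_k=U_k/v_k$.

At $s_0$ the lead is at most $2z$, while $z/2\le U_0\le z$ and $v_0\le z^2$. Hence the following holds for $k=0$:
$$\text{the lead at }s_k\text{ lies in }(0,4U_k],\qquad U_k\le\Delta^3,\qquad R_k\ge\tfrac12\Delta^{-3},\qquad 1/U_k\le4R_k.\tag{8}$$

*Step 2: one round.* Assume (8) and drop the index $k$ from $U,v,R$. Let $u(s)$ be the leader's susceptibility and $g(s)$ its lead. The trailer is a winner, so it keeps the susceptibility $v$ until the handover. By (3) and (4),
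$$\kappa u(s)-v\le g(s+1)-g(s)\le u(s)-\kappa v,$$
$$u(s)-u(s+1)=c\,u(s)g(s+1)\quad\text{if }g(s+1)\ge0.$$
When $g(s+1)\ge0$, these relations give
$$g(s+1)^2-g(s)^2\le2g(s+1)u(s)=\tfrac2c\big(u(s)-u(s+1)\big).$$
Summing, we find $g=O(\sqrt U)$ throughout the round. The round has three stages.

The first stage lasts while $u(s)\ge2v/\kappa$. Here $g$ grows by at least $\kappa u(s)/2\ge v$ per issue, so the stage takes $O(\sqrt U/v)$ issues. Moreover,
$$g(s+1)^2-g(s)^2\ge\tfrac\kappa2u(s)g(s+1)=\tfrac\kappa{2c}\big(u(s)-u(s+1)\big).$$
At the end of the stage $u<2v/\kappa\le U/2$. The lead $G$ at that issue therefore satisfies $G^2\ge\kappa U/(4c)$.

The second stage consists of the next $\lfloor G/(2v)\rfloor\asymp\sqrt U/v$ issues. The lead falls by at most $v$ per issue, so it stays at least $G/2$. At the end of this stage,
$$u\le\frac{2v}\kappa e^{-cG^2/(8v)}\le\frac{2v}{\kappa}e^{-\kappa R/32}\le\frac{\kappa v}2.\tag{9}$$

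In the third stage, $g$ falls by at least $\kappa v/2$ per issue. A handover follows within $O(\sqrt U/v)$ issues, and a tie is possible only at the issue just before it. Altogether,
$$s_{k+1}-s_k\asymp\sqrt{U_k}/v_k=R_k/\sqrt{U_k}.\tag{10}$$

At the handover the new lead is at most $v$, so $v/2\le U_{k+1}\le v$. The susceptibility $v_{k+1}$ is bounded above by (9). It is bounded below by $U\exp(-2\sum g)\ge Ue^{-O(R)}$, where the sum runs over the round. Thus there are constants $\lambda,\Lambda>0$ with
$$e^{\lambda R_k}\le R_{k+1}\le e^{\Lambda R_k}.\tag{11}$$
In particular $R_{k+1}\ge2R_k^2$. Hence $1/U_{k+1}\le2R_k/U_k\le8R_k^2\le4R_{k+1}$, and (8) holds for $k+1$.

*Step 3: total displacement.* In round $k$ the trailer advances by $O(\sqrt{U_k})$, by (10), and the leader stays within $O(\sqrt{U_k})$ of it. Since $U_{k+1}\le U_k/R_k\le U_k/4$, both agents travel $O(\Delta^{3/2})$ in total after $s_0$. These upper bounds apply equally to an unfinished round, which completes the induction for (7).

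The lead tends to zero, so $y_a^*=y_b^*=\mu^*$. Both limiting pulls are at least $\kappa$, and all other limits differ from $\mu^*$. The trajectory is therefore a duel.

*Step 4: timing.* For large $k$, (11) shows that $x_k=\lambda R_k/2$ satisfies $x_{k+1}\ge e^{x_k}$, and that $X_k=2\Lambda R_k$ satisfies $X_{k+1}\le e^{X_k}$. Hence $\log^*R_k=k+O(1)$. By (8) and (10), $s_{k+1}-s_k$ lies between constant multiples of $R_k$ and $R_k^{3/2}$. Together with (11), this gives (6). ∎

**Remark III.1.** By (6), the winner changes $\log^*s+O(1)$ times in the first $s$ issues, where the constant depends on the trajectory. The fraction of votes won by each of the two agents has lower limit $0$ and upper limit $1$.

### B. Strongly connected networks

**Theorem III.1.** If $n\ge7$ is odd and the graph of $W$ is strongly connected, then a nonempty open set of initial conditions leads to duels.

*Proof.* Take a rooted spanning tree in which each non-root agent gives positive weight to its parent. Choose non-root agents $a\ne b$ whose parents lie outside $\{a,b\}$. Two leaves will do. If there is only one leaf, take it and its grandparent.

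Let $H$ be a set of $(n-3)/2\ge2$ agents that contains both parents but neither $a$ nor $b$. Give the agents of $H$ distinct opinions in $(1/2,1)$. Give the remaining agents distinct opinions in $(0,\varepsilon)$, with $a$ highest and $b$ second highest among them.

Then $b$ is the winner. If $w$ is the smallest positive entry of $W$, both pulls at $\hat y$ are at least $w/2-\varepsilon$, which is positive for small $\varepsilon$. For suitable $\kappa$ and $\Delta$, and sufficiently small $u(0)$, the hypotheses of Proposition III.1 hold with strict inequalities. ∎

### C. The general case: almost every deadlock

**Theorem III.2.** Fix any $W$ and $c$ as in Assumption 1. Outside a set of initial conditions $(y(0),\theta(0))$ of measure zero, every deadlock is

1. a standstill, if $n$ is even;
2. a duel satisfying (6), if $n$ is odd.

In both cases, all sufficiently close initial conditions lead to the same type of deadlock.

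The measure-theoretic part of the proof is the following statement, which is proved in the Appendix.

**Proposition III.2.** For almost every initial condition that leads to a deadlock, the following holds. If $n$ is even, then $\mathcal S=\emptyset$. If $n$ is odd, there are infinitely many issues $t$ with $\min_{i\ne j}|y_i(t)-y_j(t)|>t^{-1/4}$.

*Proof of Theorem III.2.* For even $n$, only the statement about nearby initial conditions remains. In a standstill there are $\rho>0$ and $t$ with $\delta_i(t)>2\rho$ and $u_i(t)<c\rho^2/2$ for all $i$. These inequalities persist under small perturbations. They force a standstill: while no agent has moved more than $\rho/2$, all $\delta_i$ are at least $\rho$, and Lemma II.1(a) bounds each displacement by $\rho/2$.

Now let $n$ be odd. Take a large issue $t$ from Proposition III.2 and put $\Delta=t^{-1/4}$. By Lemma II.1(b), $u_i(t)<\Delta^3$ for all $i$. Also, from $t$ on, each agent stays strictly on one side of $\mu^*$, and the agents of $\mathcal S$ move monotonically.

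The winner $b$ at issue $t$ belongs to $\mathcal S$. The model is invariant under the reflection $y_i\mapsto1-y_i$, so we may assume that $f_b(y^*)>0$. Then $y_b$ increases to $\mu^*$.

We claim that some opinion at issue $t$ lies strictly between $y_b(t)$ and $\mu^*$. Otherwise, the agents above $b$ remain above it forever. As long as the agents below $b$ have moved at most $\Delta/2$, agent $b$ is the winner and their distance from the vote is at least $\Delta/2$. By Lemma II.1(a) they then move at most $2\Delta^2/c<\Delta/2$. Thus $b$ wins forever and $u_b$ stays constant, contradicting Lemma II.1(b).

The agent $a$ immediately above $b$ therefore satisfies $\mu(y(t))<y_a(t)<\mu^*$. For large $t$ this forces $a\in\mathcal S$. Since $a$ approaches $\mu^*$ from below, $f_a(y^*)>0$.

Put $\kappa=\frac13\min_{i\in\mathcal S}|f_i(y^*)|$. The vector $\hat y$ formed from $y(t)$ tends to $y^*$ as $t$ grows. For large $t$, Proposition III.1 thus applies from issue $t$, with strict inequalities. It applies to all nearby initial conditions as well. ∎

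## IV. The complete graph

We now take $w_{ij}=1/n$ for all $i,j$, as in the consensus conditions of [4]. Every agent is then pulled toward the mean, and convergence need not be assumed.

**Theorem IV.1.** On the uniformly weighted complete graph, opinions converge for every initial condition. For almost every initial condition, either $\mu^*=\bar y^*$, or the trajectory is a standstill ($n$ even) or a duel satisfying (6) ($n$ odd).

*Proof.* We use an upper-limit argument similar to one in [5]. Here
$$y_i(s+1)=(1-u_i(s))y_i(s)+u_i(s)\bar y(s+1).$$
If $\sum_su_i(s)<\infty$, then $y_i$ converges. Otherwise all its limit points lie in $[\liminf\bar y,\limsup\bar y]$. Let $\ell$ be the length of this interval.

If some agent is of the first kind, averaging over the agents gives $\ell\le\frac{n-1}n\ell$. So $\ell=0$ and all opinions converge. If no agent is of the first kind, let $y^+$ and $y^-$ be the limits of the largest and the smallest opinion. Then
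$$y^+\le\limsup\bar y\le\tfrac{n-1}ny^++\tfrac1ny^-,$$
so $y^+=y^-$.

Finally, $f_i(y^*)=\bar y^*-\mu^*$ for $i\in\mathcal S$. Hence $\mu^*\neq\bar y^*$ implies a deadlock, and Theorem III.2 applies. ∎

For very stubborn voters, the outcome can be read off from the initial opinions.

**Theorem IV.2.** Consider the uniformly weighted complete graph with $n=2h-1\ge3$. Fix distinct initial opinions $y_{(1)}<\dots<y_{(n)}$, and let $\nu=\frac1{n-1}\sum_{i\ne h}y_{(i)}$. For all sufficiently small $\varepsilon=\max_iu_i(0)$, with a threshold depending on $y(0)$ and $c$:

1. If $y_{(h-1)}<\nu<y_{(h+1)}$, the initial winner wins every vote and $\mu^*=\bar y^*$. As $\varepsilon\to0$, $\mu^*\to\nu$.
2. If $\nu>y_{(h+1)}$, the trajectory is a duel between the agents of initial ranks $h$ and $h+1$. As $\varepsilon\to0$, $\mu^*\to y_{(h+1)}$. The case $\nu<y_{(h-1)}$ is symmetric.

For independent uniform initial opinions, the second case or its mirror image occurs with probability $1-O(n^{-1/2})$.

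*Proof.* In case 2, both pulls at $\hat y$ equal $\frac{n-1}n(\nu-y_{(h+1)})>0$. Apply Proposition III.1 with $\Delta=\varepsilon^{1/3}$.

In case 1, let $b$ be the initial winner and $J$ the interval between $y_b(0)$ and $\nu$. Choose $\rho>0$ so that all other initial opinions are at distance at least $3\rho$ from $J$. Suppose that up to issue $s$ the other agents have stayed within $\rho$ of their initial opinions, and $b$ within $\rho$ of $J$. Then $b$ has been the winner, and the others have been at distance at least $\rho$ from the vote. By Lemma II.1(a), up to issue $s+1$ they move at most $\varepsilon/(c\rho)\le\rho$.

By (3), $y_b(s+1)$ is a convex combination of $y_b(s)$ and the mean of the other opinions at issue $s+1$. So it is again within $\rho$ of $J$. By induction $b$ always wins, and it is in balance in the limit. Thus $\mu^*=\bar y^*$ and $|\mu^*-\nu|\le\varepsilon/(c\rho)$.

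For the last claim we may assume $n\ge5$. Condition on $y_{(h-1)}$ and $y_{(h+1)}$, and let $\Gamma$ be their difference, so that $\mathbb E\Gamma=2/(n+1)$. The $h-2$ lowest opinions form an independent uniform sample from $(0,y_{(h-1)})$. Independently, the $h-2$ highest form one from $(y_{(h+1)},1)$. If $\Gamma\le1/3$, one of these intervals has length at least $1/3$.

A sum of $m$ independent standard uniform variables has density $O(m^{-1/2})$. Hence $\nu$ has conditional density $O(\sqrt n)$, and it lies in $[y_{(h-1)},y_{(h+1)}]$ with conditional probability $O(\sqrt n\,\Gamma)$. This bound is trivial for $\Gamma>1/3$. Taking expectations finishes the proof. ∎

## V. Examples

### A. Five voters

Take the complete graph and $y(0)=(0.1,\,0.15,\,0.2,\,0.25,\,0.9)$, so that $\nu=0.35$. For sufficiently high stubbornness, agents 3 and 4 take turns winning forever. The limiting vote is close to $0.25$, although the limiting mean is close to $0.33$.

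If the last opinion is changed to $0.4$, then $\nu=0.225$. Agent 3 now wins every vote and carries the result to the mean.

### B. Exceptional deadlocks

Replace each agent in the duel above by $m\ge2$ identical copies, on the complete graph with $5m$ agents. Means and medians are unchanged, so every copy follows the original trajectory. This is a deadlock with $|\mathcal S|=2m$. The choices $m=2$ and $m=3$ show that the exceptional set in Theorem III.2 cannot be omitted for either parity.

## VI. Conclusion and future work

We have classified almost every deadlock of the vote-driven concatenated FJ model on an arbitrary network. An even number of agents comes to a standstill. An odd number ends with exactly two agents passing the vote back and forth, at intervals that grow as a tower of exponentials.

We have not determined the long-run winners when an agent at the limiting vote is in balance. It would also be of interest to know whether duels remain typical on the complete graph when $n$ grows and the distribution of initial stubbornness is held fixed. In Theorem IV.2 the required stubbornness depends on the initial opinions.

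## Appendix

### A. A bound on the distribution of opinions

We work in the coordinates $(y,p)$, which have the same null sets as $(y,\theta)$. Put $D_i=u_i/(1-u_i)$ and $D=\operatorname{diag}(D_i)$. Then $V^{-1}=I+D(I-W)$, so the dynamics can be run backward:
$$y(s)=y(s+1)-D(s)f(y(s+1)),\qquad p_i(s)=p_i(s+1)-\phi(\delta_i(s+1)).\tag{12}$$

For a positive integer $K$, let $\mathcal A_K$ be the Borel set of initial conditions such that:

- (A1) $d(0)\le1-1/K$ and $\max_ip_i(0)\le K$;
- (A2) $\sum_s\max_iD_i(s)\le K$;
- (A3) for each $i$, one of the three inequalities $\delta_i(s)\ge1/K$, $F_i(s)\ge1/K$, $F_i(s)\le-1/K$ holds for all $s\ge K$.

By Lemma II.1(b), every deadlock belongs to some $\mathcal A_K$. It therefore suffices to work in a fixed $\mathcal A_K$. Below, $C$ denotes constants depending only on $n,c,K$. On $\mathcal A_K$ the function $\phi$ is $K$-Lipschitz on the relevant range, and $0<p_i(s)\le Cs$ for $s\ge1$.

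The next lemma applies when the agents split into a mobile group and a group that hardened early. It bounds the density of $y(t)$ in terms of that early time.

**Lemma A.1.** Fix $0<\alpha\le1/2$. Let $T$ be a sufficiently large integer, depending on $n,c,K,\alpha$. Let $L=T^\alpha$ and $K\le t_0\le T<t\le2T$. For a nonempty set $\mathcal M$ of agents, let $\mathcal E$ consist of the points of $\mathcal A_K$ with
$$p_i(2T)\le L\quad(i\in\mathcal M),\qquad p_l(t_0)\ge L^2\quad(l\notin\mathcal M).$$
Then, for every Borel set $B\subset[0,1]^n$,
$$\operatorname{vol}\big(\mathcal E\cap\{y(t)\in B\}\big)\le C\,(L+t_0)^n\operatorname{vol}(B).$$

*Proof.* If $\mathcal M$ contains all agents, only Step 3 is needed.

*Step 1: motion of mobile agents hardens the others.* We show that on $\mathcal E$, for $i\in\mathcal M$, $l\notin\mathcal M$ and $t_0\le\tau\le2T$,
$$\sum_{\sigma=t_0}^{\tau}\sqrt{u_i(\sigma)}\le \frac{C\,p_l(\tau)}{\sqrt L}.\tag{13}$$
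The first alternative in (A3) would give $p_i(2T)\ge c(2T-K)/K>L$. So from issue $K$ on, $F_i$ has a fixed sign and $|F_i|\ge1/K$.

Split $\{t_0,\dots,\tau\}$ into at most $L+1$ intervals $J$ on each of which $k=\lfloor p_i\rfloor$ is constant. On $J$ the sequence $y_i-y_l$ is monotone, with steps of size at least
$$e^{-k-1}/K-e^{-L^2}\ge e^{-k}/(3K).$$
Pair its first term with its last, its second with its second to last, and so on. With $x_J=|J|e^{-k/2}$, this gives
$$\sum_{\sigma\in J}|y_i(\sigma)-y_l(\sigma)|\ge\frac{e^{-k}}{3K}\Big\lfloor\frac{|J|^2}4\Big\rfloor\ge\frac{x_J^2-1}{12K}.$$
On the other hand, $|y_i-y_l|\le\delta_i+\delta_l$. By (4), the sum of the left-hand sides over all $J$ is at most $(L+p_l(\tau))/c$. Hence $\sum_Jx_J^2\le Cp_l(\tau)$.

By the Cauchy–Schwarz inequality, the left side of (13) is at most $\sum_Jx_J\le C\sqrt{Lp_l(\tau)}$. Since $p_l(\tau)\ge L^2$, (13) follows.

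*Step 2: the mobile coordinates nearly determine the rest.* Take two trajectories $(y,p)$ and $(\tilde y,\tilde p)$ from $\mathcal E$ with $y(t)=\tilde y(t)$ and $p_i(t)=\tilde p_i(t)$ for $i\in\mathcal M$. We show that
$$|p_l(t)-\tilde p_l(t)|\le Ct_0\qquad(l\notin\mathcal M).\tag{14}$$
Define the following functions of the issue:
$$\xi=\|y-\tilde y\|,\qquad\eta=\max_{i\in\mathcal M}|p_i-\tilde p_i|,$$
$$\omega=\max_{i\in\mathcal M}\max(u_i,\tilde u_i)^{1/2},\qquad r=\max_{l\notin\mathcal M}\max(u_l,\tilde u_l).$$
By (A2), every agent $j$ has $D_j\le Cu_j$ and $|D_j-\tilde D_j|\le C\max(u_j,\tilde u_j)|p_j-\tilde p_j|$. Thus (12) gives
$$\eta(s)\le\eta(s+1)+C\xi(s+1),$$
$$\xi(s)\le\xi(s+1)+C\omega(s)^2\big(\xi(s+1)+\eta(s)\big)+Cr(s).$$
The sequence $\omega$ is nonincreasing and lies in $[e^{-L/2},1]$ up to issue $2T$. Consequently $N=\xi/\omega+\eta$ satisfies $\eta(s)\le CN(s+1)$ and
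$$N(s)\le(1+C\omega(s))N(s+1)+Ce^{L/2}r(s).$$
Since $N(t)=0$,
$$N(s)\le Ce^{L/2}\sum_{\tau=s}^{t-1}r(\tau)\exp\Big(C\sum_{\sigma=s}^{\tau-1}\omega(\sigma)\Big).\tag{15}$$

We prove $N(s)\le T^{-2}$ for $t_0\le s\le t$ by backward induction. Suppose it holds at $s+1,\dots,t$. Then $\eta\le1$ at $s,\dots,t$, so at those issues $u_i$ and $\tilde u_i$ agree within a factor $e$ for $i\in\mathcal M$.

For each $\tau$ in (15), write $r(\tau)=e^{-P}$, where $P\ge L^2$ equals $p_l(\tau)$ or $\tilde p_l(\tau)$ for some $l\notin\mathcal M$. Apply (13) to the trajectory in which this value occurs, and sum over $i\in\mathcal M$. This gives $\sum_{\sigma=s}^{\tau-1}\omega(\sigma)\le CP/\sqrt L$. For large $T$, each term of the sum in (15) is therefore at most $e^{-P/2}\le e^{-L^2/2}$. Hence
$$N(s)\le CTe^{(L-L^2)/2}\le T^{-2},$$
which completes the induction.

In particular, $\xi\le T^{-2}$ on $[t_0,t]$. By (4), the increments of $p_l$ and $\tilde p_l$ over this range differ by at most $C/T$. Both values at $t_0$ lie in $(0,Ct_0]$, and (14) follows.

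*Step 3: volume.* One issue is the composition of the maps
$$(y,p)\mapsto(V(p)y,\,p)\qquad\text{and}\qquad(y,p)\mapsto\big(y,\,(p_i+\phi(\delta_i(y)))_i\big).$$
Both are injective and locally Lipschitz. The second preserves volume. The first has Jacobian
$$|\det V|\ge(1+2\max_iD_i)^{-n}.$$
By (A2) and change of variables, $t$ issues map any Borel subset of $\mathcal A_K$ to a set with at least $e^{-2nK}$ times its volume.

In the image of $\mathcal E\cap\{y(t)\in B\}$, we have $y\in B$ and $p_i\in(0,L]$ for $i\in\mathcal M$. Once these coordinates are fixed, (14) confines each remaining coordinate to an interval of length $Ct_0$. By Fubini's theorem, the image has volume at most $C(L+t_0)^n\operatorname{vol}(B)$. ∎

### B. Proof of Proposition III.2

Let $p_{(j)}(s)$ be the $j$-th smallest entry of $p(s)$, with $p_{(n+1)}=\infty$. Each $p_{(j)}$ is nondecreasing in $s$. Consider the statement

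> $(H_j)$ There is $\alpha_j\in(0,1]$ such that, almost everywhere on $\mathcal A_K$, $p_{(j)}(s)\ge s^{\alpha_j}$ for all large $s$.

Statement $(H_{n+1})$ is trivial. Assume $(H_{j+1})$ for some $1\le j\le n$. Let $T$ run through the powers of two, and put
$$\beta=\frac1{8n},\qquad\alpha=\frac{\beta\alpha_{j+1}}2,\qquad t_0=\lceil T^\beta\rceil,\qquad L=T^\alpha.$$
Almost everywhere, $p_{(j+1)}(t_0)\ge L^2$ for large $T$. If also $p_{(j)}(2T)\le L$, then the trajectory belongs to one of the sets $\mathcal E$ of Lemma A.1 with $|\mathcal M|=j$. Indeed, the $j$ agents with the smallest $p_i(2T)$ have $p_i(t_0)\le L<L^2$, so all others have $p_l(t_0)\ge L^2$.

Let $B_T$ be the set of opinion vectors that are not $T^{-1/4}$-separated. Its volume is at most $CT^{-1/4}$. For each $t\in(T,2T]$, Lemma A.1 gives
$$\operatorname{vol}\big(\mathcal E\cap\{y(t)\in B_T\}\big)\le Ct_0^nT^{-1/4}\le CT^{-1/8}.$$
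By Markov's inequality, the points of $\mathcal E$ with $y(t)\in B_T$ for at least half of these $t$ have volume at most $CT^{-1/8}$. This is summable over $T$ and over the finitely many sets $\mathcal M$. The Borel–Cantelli lemma gives the following.

> $(*)$ Almost everywhere on $\mathcal A_K$, for all large $T$: if $p_{(j)}(2T)\le T^\alpha$, then $y(t)$ is $T^{-1/4}$-separated for more than half of the issues $t\in(T,2T]$.

At a separated issue, any two agents have $\delta_i+\delta_{i'}\ge T^{-1/4}$. If $n$ is even, every single agent has $\delta_i\ge T^{-1/4}/2$.

Suppose that $j\ge2$ or that $n$ is even. By (4), the conclusion of $(*)$ then implies $p_{(j)}(2T)\ge cT^{3/4}/4$. For large $T$ this contradicts its hypothesis. So $p_{(j)}(2T)>T^\alpha$ for all large $T$, and monotonicity gives $(H_j)$ with $\alpha_j=\alpha/2$.

For even $n$, downward induction yields $(H_1)$. By Lemma II.1(c), almost every deadlock in $\mathcal A_K$ has $\mathcal S=\emptyset$.

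For odd $n$, the induction yields $(H_2)$, and hence $(*)$ for $j=1$. The median of $y^*$ is one of its entries, so $\mathcal S\ne\emptyset$. By Lemma II.1(c) and monotonicity, every deadlock has $p_{(1)}(2T)\le T^\alpha$ for infinitely many $T$. For almost every deadlock in $\mathcal A_K$, $(*)$ then provides infinitely many issues $t$ at which all opinions differ by at least $T^{-1/4}>t^{-1/4}$.

Taking the union of the exceptional null sets over $K$ completes the proof. ∎
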